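# How Fast Can a Veto Be? Sharp Delay Bounds for Order-Blind Changepoint Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online changepoint detectors which are symmetric functions of the monitoring sample. In a static regression, this class contains the weighted CUSUM, Rényi and veto procedures of Ghezzi, Rossi and Trapani, for all boundaries and any number of weights. For independent observations, we show that any such rule detects at most $O(D+D^2\chi^2)$ break dates within $D$ periods with a given probability. Here $\chi^2$ is the chi-squared divergence between the two regimes, and the bound holds for every horizon and false alarm rate. We obtain the optimal delay in the class up to constants, and an exact envelope under a moment condition on the likelihood ratio. In a regression with Gaussian regressors and errors, the optimal delay over a horizon $T$ is of order $T^{1/2}$ below an explicit break size, and a smaller power of $T$ above it. One distribution-free veto attains these exponents over horizons proportional to the training sample size. For fixed, known regimes with finite $\chi^2$, the best aggregation of $J$ votes gives a delay of order $(T/J)^{1/2}$, for $6\le J\le T/\ln^2T$. The lower bound extends to the residual CUSUM in Gaussian dynamic regressions with an intercept break.

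## 1. Introduction

Suppose that the regression

$$y_t=\mathbf x_t'\beta_t+\epsilon_t \tag{1.1}$$

has a constant coefficient $\beta_0$ during a training period $1\le t\le m$, and that the coefficient moves to $\beta_0+\Delta$ after an unknown date $m+\kappa$. Following Chu et al. (1996) and Horváth et al. (2004), it is customary to raise an alarm when

$$Q(m;k)=\sum_{t=m+1}^{m+k}\big(y_t-\mathbf x_t'\widehat\beta_m\big) \tag{1.2}$$

crosses a boundary, where $\widehat\beta_m$ is computed from the training sample.

Ghezzi et al. (2024) introduce heavily weighted, or Rényi, boundaries for early breaks. They then run several boundaries at once and stop at the first crossing. This *veto* is meant to be quick at every break date. It is offered as an inexpensive counterpart of the Page-CUSUM, with a search over weights replacing the search over windows. Their theory establishes the consistency of the veto, but not its delay. We ask how far this design can be taken.

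Delays of particular detectors are studied by Aue and Horváth (2004), Aue et al. (2009) and Kirch and Stoehr (2022). With classical boundaries, they are of order $m^{1/2}$ for a fixed break at a date proportional to $m$. Procedures which scan over windows are much faster, and can reach logarithmic delays: see Yu et al. (2023), Kutta and Dörnemann (2025), Bastian and Kutta (2025) and Boniece et al. (2026).

The lower bounds of which we are aware apply to all stopping times, and are therefore only logarithmic (Lai, 1998; Yu et al., 2023; Tang et al., 2026; Saha and Ramdas, 2026). They leave open whether better weights, a nonlinear transformation of the data, or a more elaborate voting scheme could do the work of the windows.

*The class of interest and the main contributions*

The statistic (1.2) does not change if the $k$ monitoring observations are permuted. We call a rule *order-blind* if its detector has this property, and we place no other restriction on it. Except in Section 3.3, the observations are independent. There are three contributions.

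Firstly, we prove a nonasymptotic lower bound for the whole class. If $p_\kappa(D)$ is the probability of detecting a break at $\kappa$ within $D$ periods, then

$$\sum_{\kappa\ge0}p_\kappa(D)^2\le16\,(D+D^2\chi^2).$$

When $\chi$ is finite, a delay of order $T^{1/2}/\chi$ is therefore unavoidable at most dates in a horizon $T$.

Secondly, we find the optimal delay in the class, including the case $\chi=\infty$. This case is relevant to (1.1). With Gaussian regressors and errors, it occurs exactly when $\operatorname{Var}(\mathbf x_t'\Delta)$ is at least half the error variance, and beyond this point the square root rate can be improved by a power of $T$. When the likelihood ratio has more than two moments, we also find the exact power envelope at delays close to $(2\kappa\ln\ln\kappa)^{1/2}/\chi$, on logarithmic average over $\kappa$.

Thirdly, we quantify the value of voting. For fixed breaks at dates $\kappa\to\infty$ with $\kappa=O(m)$, a veto over transformations of the data attains both the last constant and the improved exponents, without knowledge of either regime. An arbitrary aggregation of $J$ order-blind votes can do no more than replace the horizon $T$ by $T/J$.

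At a single date, an order-blind detector faces a sparse mixture testing problem, and our rates are of the type found for that problem by Ingster (1997), Donoho and Jin (2004) and Cai and Wu (2014). Related comparisons between permuted and i.i.d. samples are in Han and Niles-Weed (2024). Those results do not bound a stopping time, because the rule looks at every date, and the *sequence* of unordered samples reveals the entire ordering. Our main tool, Lemma A.1, deals with this difficulty. Sparsity and anonymity across sensors, as opposed to across time, are studied by Chan (2017) and Sun et al. (2022).

Section 2 sets out the framework. Section 3 treats a single order-blind rule, Section 4 treats voting, and Section 5 concludes. Lemmas and proofs are in Appendices A and B.

NOTATION. We write $\mu(\varphi)=\int\varphi\,d\mu$ and $u_+=\max\{u,0\}$. The indicator function is $I(\cdot)$, and $\Phi$ is the standard normal distribution function. The symbols $c,c_0,c_1,\dots$ stand for positive constants which need not be the same at each occurrence. We set $\inf\emptyset=\infty$. Delays $D$ are positive integers.

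## 2. Model and assumptions

Let $\xi_k=(y_{m+k},\mathbf x_{m+k}')'\in\mathbb R^{d+1}$ for $k>-m$. Let $S_0$ consist of the training sample and of any independent randomisation. We write $P_\kappa$ for the law of the data when the break follows monitoring period $\kappa\ge0$, and $P_\infty$ for the null.

**Assumption 1.** *Under $P_\kappa$, the $\xi_k$ are independent, with law $\mu_0$ for $k\le\kappa$ and law $\mu_1\ne\mu_0$ for $k>\kappa$. The density $L=d\mu_1/d\mu_0$ exists.*

We set $\chi^2=\mu_0((L-1)^2)\in(0,\infty]$ and, for an alarm time $\tau$,

$$p_\kappa(D)=P_\kappa(\kappa<\tau\le\kappa+D).$$

In asymptotic statements, $\mu_0$ and $\mu_1$ are fixed.

**Definition 1.** *An alarm time is order-blind if*

$$\tau=\inf\{k\ge1:\psi_k(S_0;\xi_1,\dots,\xi_k)=1\},$$

*where each $\psi_k$ is a measurable, $\{0,1\}$-valued function which is symmetric in $\xi_1,\dots,\xi_k$.*

The functions $\psi_k$ may depend on $\mu_0$ and $\mu_1$, and need no monotonicity or regularity. Trimming and finite horizons correspond to $\psi_k=0$ for some $k$. The definition covers cumulative sums of residuals or scores, and also estimators, empirical distribution functions and U-statistics computed from the whole monitoring sample. The minimum of countably many order-blind times is order-blind, so every veto is covered. The Page-CUSUM, moving sums and exponentially weighted averages are not.

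Our leading example is the following. Let $\mathbf c_1=E\mathbf x_t$.

**Assumption 2.** *Model (1.1) holds with $\Delta\ne0$ and $x_{1,t}=1$. The remaining regressors form an i.i.d. sequence of Gaussian vectors with nonsingular covariance. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the regressors.*

Assumption 2 implies Assumption 1, and satisfies the dependence and exogeneity conditions of Ghezzi et al. (2024). Our lower bounds thus limit any guarantee which is to hold throughout their framework.

## 3. Detection delays of order-blind rules

### 3.1. The lower bound and the optimal order

**Theorem 1.** *Let Assumption 1 hold with $\chi<\infty$. Then, for every order-blind $\tau$ and every $D$,*

$$\sum_{\kappa=0}^\infty p_\kappa(D)^2\le16\,(D+D^2\chi^2). \tag{3.1}$$

Hence at most $64(D+D^2\chi^2)$ dates are detected within $D$ periods with probability $1/2$ or more. A choice of weights decides which dates these are, and Rényi weights select early ones. Adding weights cannot take the count beyond the bound. Neither can a larger Type I Error, since Theorem 1 has no size constraint.

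To cover infinite $\chi$, we truncate the likelihood ratio. For $M\ge1$, let

$$\varphi_M=\min\{(L-1)/M,\,1\}.$$

The map $M\mapsto\mu_0(\varphi_M^2)$ is continuous and strictly decreases to zero. For real $T\ge T_0:=1/\mu_0(\varphi_1^2)$, define $M_T$ and $D_T^*$ by

$$\mu_0(\varphi_{M_T}^2)=\frac1T,\qquad D_T^*=\frac1{\mu_1(\varphi_{M_T})-\mu_0(\varphi_{M_T})}. \tag{3.2}$$

Finally, let $Z_k(\varphi)=\sum_{i=1}^k(\varphi(\xi_i)-\mu_0(\varphi))$.

**Theorem 2.** *Let Assumption 1 hold, let $T\ge T_0$ be an integer, and put $x=D/D_T^*$.*

*(i) Every order-blind $\tau$ satisfies $T^{-1}\sum_{\kappa<T}p_\kappa(D)\le7x^{1/2}$.*

*(ii) Let $0<\alpha<1$ and $c_\alpha=(2/\alpha)^{1/2}$. The order-blind rule $\tau=\inf\{k\le2T:Z_k(\varphi_{M_T})\ge c_\alpha\}$ has $P_\infty(\tau<\infty)\le\alpha$. If $\kappa\le T$, $D\le T$ and $x>c_\alpha$, then*

$$P_\kappa(\tau>\kappa+D)\le\frac{2+x}{(x-c_\alpha)^2}.$$

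*(iii) If $\chi<\infty$, then $D_T^*=(1+o(1))T^{1/2}/\chi$ as $T\to\infty$.*

Thus $D_T^*$ is the optimal delay, up to factors which depend only on the error probabilities. We now evaluate it in the regression model. Define

$$\theta=\frac{\mathbf c_1'\Delta}{\sigma},\qquad R=\frac{\operatorname{Var}(\mathbf x_t'\Delta)}{\sigma^2}.$$

**Theorem 3.** *Let Assumption 2 hold. If $R<1/2$, then $D_T^*=(1+o(1))T^{1/2}/\chi$, where*

$$\chi^2=(1-2R)^{-1/2}\exp\Big(\frac{\theta^2}{1-2R}\Big)-1. \tag{3.3}$$

*If $R\ge1/2$, then $\chi=\infty$ and $D_T^*=T^{\omega+o(1)}$, where*

$$\omega=1-\frac1\gamma,\qquad \gamma=\frac{1+\sqrt{1+4/R}}2. \tag{3.4}$$

The standardised residual CUSUM drifts by $\theta$ per period after the break, whereas the best transformation drifts by $\chi$. For an intercept break, $\chi^2=e^{\theta^2}-1$, so the two nearly agree when the break is small.

For slope breaks the difference can be large. The exponent $\omega$ equals $1/2$ at $R=1/2$, about $0.382$ at $R=1$, and about $0.172$ at $R=4$. It does not involve $\theta$, so it also applies when $\mathbf c_1'\Delta=0$, a case excluded in Ghezzi et al. (2024).

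### 3.2. The exact envelope

The rule in Theorem 2 is tuned to one horizon. A veto is meant to serve dates of every order of magnitude, and we now give these orders equal importance by weighting $\kappa$ with $1/\kappa$. For $\kappa\ge3$ and fixed $x\in\mathbb R$, let

$$b(\kappa)=(2\ln\ln\kappa)^{1/2},\qquad D_\kappa=\max\Big\{1,\Big\lfloor\frac{\kappa^{1/2}}\chi\big(b(\kappa)+x\big)\Big\rfloor\Big\}.$$

**Theorem 4.** *Let Assumption 1 hold, with $\mu_0(L^{2+\delta})<\infty$ for some $\delta>0$.*

*(i) With the supremum taken over all order-blind rules,*

$$\limsup_{T\to\infty}\ \sup_\tau\ \frac1{\ln T}\sum_{\kappa=3}^T\frac{p_\kappa(D_\kappa)}\kappa\le\Phi(x). \tag{3.5}$$

*(ii) Let $a_m\to\infty$ and*

$$\tau_m=\inf\big\{k\ge a_m:Z_k(L)\ge\chi k^{1/2}\big(b(k)+b(k)^{-1/2}\big)\big\}.$$

*Then $P_\infty(\tau_m<\infty)\to0$ and, for every $x$,*

$$\liminf_{m\to\infty}\inf_{\kappa\ge a_m}p_\kappa(D_\kappa)\ge\Phi(x).$$

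Taking $\ln a_m=o(\ln T)$ shows that (3.5) is an equality, and that one rule attains it for all $x$. Letting $x\to-\infty$ shows that delays below $(1-\varepsilon)(2\kappa\ln\ln\kappa)^{1/2}/\chi$ have vanishing probability on logarithmic average, for every order-blind rule.

### 3.3. Dynamic regressors

Consider now

$$y_t=\mathbf z_t'\beta^Z+\sum_{i=1}^\ell\rho_iy_{t-i}+\Delta I(t>m+\kappa)+\epsilon_t, \tag{3.6}$$

with a scalar $\Delta\neq0$. The statistic $Q(m;k)$ is computed with $\mathbf x_t=(\mathbf z_t',y_{t-1},\dots,y_{t-\ell})'$.

**Assumption 3.** *The errors in (3.6) are i.i.d. $N(0,\sigma^2)$, and are independent of the collection formed by $\{\mathbf z_t\}$ and the initial values. The polynomial $1-\sum_i\rho_iu^i$ has no zeros in $|u|\le1$.*

**Theorem 5.** *Let (3.6) and Assumption 3 hold. Let $\tau=\inf\{k\ge1:\psi_k(S_0,Q(m;k))=1\}$, with arbitrary measurable $\psi_k$. Then*

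$$\sum_{\kappa\ge0}p_\kappa(D)^2\le c_0\big(D+D^2\Delta^2/\sigma^2\big),$$

*where $c_0$ depends only on $\rho_1,\dots,\rho_\ell$ and on an upper bound for $|\Delta|/\sigma$.*

The serial dependence of $\mathbf z_t$ is unrestricted. In particular, the theorem applies to intercept breaks in the dynamic simulation design of Ghezzi et al. (2024).

## 4. Vetoes and other voting schemes

### 4.1. A distribution-free veto

The optimal rules of Section 3 use $L$. We remove this requirement by letting the voters differ in their transformation of the data.

Let $f_1,f_2,\dots$ enumerate the polynomials on $\mathbb R^{d+1}$ with rational coefficients. For $j=(i,r)$ with integers $i\ge1$ and $r\ge0$, set

$$\phi_j=\min\{(f_i-r)_+,1\},\qquad \alpha_j=\frac{\alpha\,2^{-i}}{(r+1)(r+2)},\qquad A_j=\ln\frac4{\alpha_j}.$$

Let $\bar\phi_j$ and $\widehat v_j$ be the sample mean and the unbiased sample variance of $\phi_j$ over the training period, and let

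$$\bar\sigma_j=\widehat v_j^{1/2}+\big(2A_j/(m-1)\big)^{1/2}.$$

The boundaries follow the epoch construction of Darling and Robbins (1967). Put $n_s=\lceil\exp(s/\ln s)\rceil$ for $s\ge3$. Let $s(k)$ be the first $s\ge3$ with $n_s\ge k$, and let $A_{j,k}=A_j+\ln(s(k)\ln^2s(k))$. Define

$$Q_j(m;k)=\sum_{t=1}^k\big(\phi_j(\xi_t)-\bar\phi_j\big),$$

$$g_j(m;k)=\bar\sigma_j\big(2n_{s(k)}A_{j,k}\big)^{1/2}+A_{j,k}+k\Big(\bar\sigma_j\Big(\frac{2A_j}m\Big)^{1/2}+\frac{A_j}m\Big),$$

$$\widetilde\tau_m=\inf\{k\ge1:Q_j(m;k)>g_j(m;k)\text{ for some }j\}.$$

This rule is order-blind. Only the finitely many voters with $A_j<k$ can stop it at time $k$.

**Theorem 6.** *Let Assumption 1 hold. For every $m\ge2$, it holds that $P_\infty(\widetilde\tau_m<\infty)\le\alpha$. Further, let $\varepsilon>0$, and let $m\to\infty$ and $\kappa\to\infty$ with $\kappa=O(m)$.*

*(i) If $\chi<\infty$, then $P_\kappa\big(\widetilde\tau_m\le\kappa+(1+\varepsilon)(2\kappa\ln\ln\kappa)^{1/2}/\chi\big)\to1$.*

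*(ii) If Assumption 2 holds with $R\ge1/2$, then $P_\kappa(\widetilde\tau_m\le\kappa+\kappa^{\omega+\varepsilon})\to1$.*

The leading constant of Theorem 4 and the exponents of Theorem 3 are therefore attained by a single rule. The construction serves to prove attainability, and we make no claim about its delay in small samples.

### 4.2. Arbitrary aggregation of votes

A majority vote in which past votes stay on record need not be order-blind. The next definition covers it, together with any other use of the identities and times of the votes.

**Definition 2.** *Let $\tau_1,\dots,\tau_J$ be order-blind, and let $V_k=(\tau_jI(\tau_j\le k))_{j\le J}$. A committee of $J$ voters is an alarm time $\tau=\inf\{k\ge1:\Psi_k(S_0,V_k)=1\}$, with arbitrary measurable $\Psi_k$.*

**Theorem 7.** *Let Assumption 1 hold.*

*(i) Every committee of $J$ voters satisfies*

$$\sum_{\kappa\ge0}p_\kappa(D)^2\le300J(D+D^2\chi^2),\qquad \frac1T\sum_{\kappa<T}p_\kappa(D)\le26\Big(\frac D{D^*_{T/J}}\Big)^{1/2},$$

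*the second bound holding for integers $T\ge JT_0$.*

*(ii) Let $J\ge6$, $T/J\to\infty$ and $D\le T$. Suppose that either*

$$\frac D{(T/J)^{1/2}+\ln T}\to\infty\qquad\text{or}\qquad\frac D{D^*_{T/J}\ln T}\to\infty. \tag{4.1}$$

*Then there are committees of $J$ voters, depending on $\mu_0,\mu_1,T$ and $D$, with $P_\infty(\tau<\infty)\to0$ and $\min_{\kappa<T}p_\kappa(D)\to1$.*

When $\chi<\infty$ and $6\le J\le T/\ln^2T$, the optimal order is thus $(T/J)^{1/2}$. A polylogarithmic delay at most dates requires $T^{1-o(1)}$ voters. Under Assumption 2 with $R\ge1/2$, and with $J=\lfloor T^\lambda\rfloor$ for $0<\lambda<1$, the optimal exponent is $(1-\lambda)\omega$.

The voters in part (ii) record level crossings of one CUSUM process, in the spirit of the level-triggered sampling of Fellouris and Moustakides (2011). They often vote under the null, and size is controlled only at the level of the committee.

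## 5. Conclusions and discussion

For independent data with finite $\chi^2$, a search over weights cannot replace a search over windows. Every veto of order-blind detectors, and every committee of bounded size, has a delay of at least the order $T^{1/2}$ at most dates. The remaining room for improvement lies in the transformation of the data. In the Gaussian regression, this affects the constant when $R<1/2$ and the exponent when $R>1/2$.

Our matching upper bounds require independence, and Theorem 5 concerns only the residual CUSUM under an intercept break. Lemma A.1, however, holds for any recursively updated statistic driven by independent innovations. It reduces a lower bound on the delay to a calculation on the law of that statistic at a single date, and may be useful in other time series models.

## References

Aue, A. and L. Horváth (2004). Delay time in sequential detection of change. *Statistics & Probability Letters* 67.

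Aue, A., L. Horváth and M. Reimherr (2009). Delay times of sequential procedures for multiple time series regression models. *Journal of Econometrics* 149.

Bastian, P. and T. Kutta (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

Boniece, B. C., L. Horváth and L. Trapani (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

Cai, T. T. and Y. Wu (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory* 60.

Chan, H. P. (2017). Optimal sequential detection in multi-stream data. *Annals of Statistics* 45.

Chu, C.-S. J., M. Stinchcombe and H. White (1996). Monitoring structural change. *Econometrica* 64.

Darling, D. A. and H. Robbins (1967). Iterated logarithm inequalities. *Proceedings of the National Academy of Sciences* 57.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

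Fellouris, G. and G. V. Moustakides (2011). Decentralized sequential hypothesis testing using asynchronous communication. *IEEE Transactions on Information Theory* 57.

Ghezzi, F., E. Rossi and L. Trapani (2024). Fast online changepoint detection. arXiv preprint.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv preprint.

Horváth, L., M. Hušková, P. Kokoszka and J. Steinebach (2004). Monitoring changes in linear models. *Journal of Statistical Planning and Inference* 126.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.

Kirch, C. and C. Stoehr (2022). Asymptotic delay times of sequential tests based on U-statistics for early and late change points. *Journal of Statistical Planning and Inference* 221.

Kutta, T. and N. Dörnemann (2025). Monitoring time series with short detection delay. *Electronic Journal of Statistics* 19.

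Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory* 44.

Major, P. (1976). The approximation of partial sums of independent RV's. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 35.

Maurer, A. and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *Proceedings of COLT*.

Saha, A. and A. Ramdas (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

Sun, Z., S. Zou, R. Zhang and Q. Li (2022). Quickest change detection in anonymous heterogeneous sensor networks. arXiv:2202.13023.

Tang, E. Y. N., Y. Chen, M. Li and Y. Yu (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

Yu, Y., O. H. Madrid Padilla, D. Wang and A. Rinaldo (2023). A note on online change point detection. *Sequential Analysis* 42.

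## A. Preliminary lemmas

We write $L_i=L(\xi_i)$ and $Y_i=L_i-1$.

In Lemma A.1, $S_0$ is any random element which is independent of $(\xi_k)_{k\ge1}$ and has the same law under every $P_\kappa$. We consider a measurable recursion and an alarm time of the form

$$S_k=F_k(S_{k-1},\xi_k),\qquad\tau=\inf\{k\ge1:S_k\in\mathcal A_k\}. \tag{A.1}$$

Let $u_k=P_\infty(\tau>k\mid S_k)$, chosen as a $[0,1]$-valued function of $S_k$, and let $q_k=E_\infty u_k^2$. For fixed $\kappa$ and $k\ge\kappa$, let

$$\Lambda_k=E_\infty\Big(\prod_{\kappa<i\le k}L_i\ \Big|\ S_k\Big).$$

This is the likelihood ratio of $P_\kappa$ to $P_\infty$ based on $S_k$ alone.

**Lemma A.1.** *Let $(\xi_k)_{k\ge1}$ be as in Assumption 1, with $\chi<\infty$, and let (A.1) hold. Then $q_k$ is nonincreasing, $q_0=1$, and $1-q_k\le2P_\infty(\tau\le k)$. Moreover,*

$$p_\kappa(D)^2\le e(1+2D\chi^2)\,(q_\kappa-q_{\kappa+D})\max_{\kappa\le k<\kappa+D}E_\infty\Lambda_k^2, \tag{A.2}$$

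*and, for every $B>0$,*

$$p_\kappa(D)\le P_\kappa\Big(\max_{\kappa\le k<\kappa+D}\Lambda_k>B\Big)+\big((1+\chi^2)BD(q_\kappa-q_{\kappa+D})\big)^{1/2}. \tag{A.3}$$

*Proof.* For $k<l$, let $H_{k,l}$ be the event that $S_i\in\mathcal A_i$ for some $k<i\le l$. Both $H_{k,l}$ and $S_l$ are determined by $(S_k,\xi_{k+1},\dots,\xi_l)$. By independence, the null conditional probability of $\{\tau>k\}$ given this vector is $u_k$. Writing $H=H_{k,l}$, we obtain

$$u_l=E_\infty\big(u_kI(H^c)\mid S_l\big).$$

Define $w_{k,l}=u_kI(H)+|u_k-u_l|I(H^c)$. Since conditional expectation is an orthogonal projection,

$$E_\infty w_{k,l}^2\le E_\infty u_k^2I(H)+E_\infty\big(u_kI(H^c)-u_l\big)^2=q_k-q_l. \tag{A.4}$$

Thus $q_k$ is nonincreasing. Also $q_0=1$, and $q_k\ge P_\infty(\tau>k)^2\ge1-2P_\infty(\tau\le k)$.

The measures $P_\kappa$ and $P_\infty$ agree up to time $\kappa$, and later observations are independent of that past. Hence

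$$p_\kappa(D)=E_\kappa\big(u_\kappa I(H_{\kappa,\kappa+D})\big).$$

Take a partition $\kappa=k_0<\dots<k_n=\kappa+D$. On $H_{\kappa,\kappa+D}$, let $r$ be the first index for which $H_{k_r,k_{r+1}}$ occurs. Then $u_\kappa\le\sum_{i<r}|u_{k_i}-u_{k_{i+1}}|+u_{k_r}$. It follows that, pathwise,

$$u_\kappa I(H_{\kappa,\kappa+D})\le\sum_{i<n}w_{k_i,k_{i+1}}. \tag{A.5}$$

For $k\ge\kappa$, the variable $w_{k,l}$ is a function of $(S_k,\xi_{k+1},\dots,\xi_l)$, whose likelihood ratio is $\Lambda_kL_{k+1}\cdots L_l$. By (A.4) and the Cauchy–Schwarz inequality,

$$(E_\kappa w_{k,l})^2\le(q_k-q_l)(1+\chi^2)^{l-k}E_\infty\Lambda_k^2.$$

If all blocks have length at most $h$, then (A.5) and a second use of the same inequality give

$$p_\kappa(D)^2\le n(1+\chi^2)^h(q_\kappa-q_{\kappa+D})\max_{\kappa\le k<\kappa+D}E_\infty\Lambda_k^2.$$

When $\chi^2>1$, take $h=1$ and $n=D$, so that $n(1+\chi^2)^h\le2D\chi^2$. Otherwise take $h=\lfloor\chi^{-2}\rfloor$ and $n=\lceil D/h\rceil\le1+2D\chi^2$, so that $(1+\chi^2)^h\le e$. This proves (A.2).

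For (A.3), use blocks of length one, and apply (A.5) only on the event that all the $\Lambda_k$ are at most $B$. Since $E_\infty\Lambda_k^2I(\Lambda_k\le B)\le B$, we have

$$\big(E_\kappa w_{k,k+1}I(\Lambda_k\le B)\big)^2\le(q_k-q_{k+1})(1+\chi^2)B.$$

Summing as before completes the proof. ∎

An order-blind rule has the form (A.1), with $S_k$ consisting of $S_0$ and the lexicographically sorted list of $\xi_1,\dots,\xi_k$.

**Lemma A.2.** *Under Assumption 1, take this choice of $S_k$. Let $\kappa\ge1$, $k=\kappa+j$ and $s=j/k$.*

*(i) If $\chi<\infty$, then $E_\infty\Lambda_k^2\le\exp(j^2\chi^2/k)$.*

*(ii) Fix $c>1$ and $\vartheta>0$. If $1\le j\le k/2$, and at least $\vartheta k$ of $L_1,\dots,L_k$ lie in $[1/c,c]$, then $\Lambda_k\le c_0\prod_{i\le k}(1+sY_i)$, where $c_0$ depends only on $c$ and $\vartheta$.*

*Proof.* By exchangeability under the null,

$$\Lambda_k=\binom kj^{-1}\sum_{|\mathcal I|=j}\ \prod_{i\in\mathcal I}L_i,$$

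where $\mathcal I$ ranges over subsets of $\{1,\dots,k\}$.

(i) Let $\mathcal I$ and $\mathcal I'$ be independent, uniformly chosen subsets of size $j$. A fixed set $\mathcal U$ lies in $\mathcal I'$ with probability at most $s^{|\mathcal U|}$. Hence

$$E_\infty\Lambda_k^2=E(1+\chi^2)^{|\mathcal I\cap\mathcal I'|}=E\sum_{\mathcal U\subset\mathcal I}\chi^{2|\mathcal U|}I(\mathcal U\subset\mathcal I')\le(1+s\chi^2)^j.$$

(ii) Given the data, let $N$ be a sum of independent Bernoulli variables with parameters $\pi_i=sL_i/(1+sY_i)$. Expanding $P(N=j)$ gives

$$\Lambda_k=\frac{P(N=j)}{\binom kjs^j(1-s)^{k-j}}\prod_{i\le k}(1+sY_i).$$

By Stirling's formula, the denominator is at least $c_1j^{-1/2}$. The characteristic function of $N$ is bounded in modulus by $\exp(-2\operatorname{Var}(N)\sin^2(t/2))$, so Fourier inversion gives $P(N=j)\le c_2\operatorname{Var}(N)^{-1/2}$. Finally, $\pi_i(1-\pi_i)\ge s/(2c^3)$ whenever $L_i\in[1/c,c]$. Therefore $\operatorname{Var}(N)\ge\vartheta j/(2c^3)$. ∎

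**Lemma A.3.** *Under Assumption 1, let $T\ge T_0$, $\varphi=\varphi_{M_T}$, $K=1/D_T^*$ and $x=DK$. Then $1/T\le K$ and $\mu_1(\varphi^2)\le1/T+K$. There is also a law $\nu$, with chi-squared divergence $\chi_\nu^2>0$ from $\mu_0$, such that*

$$(D+D^2\chi_\nu^2)/T\le x+x^2,$$

*and replacing $\mu_1$ by $\nu$ changes $p_\kappa(D)$ by at most $x$, for any stopping time.*

*Proof.* Put $M=M_T$ and $t=\mu_0((L-1-M)_+)$. The identity $(L-1)\varphi=M\varphi^2+(L-1-M)_+$ gives

$$K=M/T+t. \tag{A.6}$$

In particular, $K\ge1/T$. Since $(L-1)\varphi^2\le(L-1)\varphi$ pointwise, we get $\mu_1(\varphi^2)\le1/T+K$.

Let $\nu$ have density $\min\{L,M+1\}+t$ with respect to $\mu_0$. This density is not constant, and its variance is $\chi_\nu^2\le M^2/T$. By (A.6), $D/T\le x$ and $D^2\chi_\nu^2/T\le x^2$. The total variation distance between $\nu$ and $\mu_1$ is at most $t$. The event defining $p_\kappa(D)$ involves only $D$ post-break observations, so its probability changes by at most $Dt\le x$. ∎

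**Lemma A.4.** *Let Assumption 2 hold with $R>0$. Then $\ln L$ is a quadratic polynomial. For every quadratic polynomial $f$ with coefficients sufficiently close to those of $\ln L$,*

$$\mu_i(f>r)=\exp(-\gamma_i(f)r+o(r))\quad\text{as }r\to\infty,\qquad i=0,1.$$

*The exponents are continuous in the coefficients, with $\gamma_0(\ln L)=\gamma$ and $\gamma_1(\ln L)=\gamma-1$, where $\gamma$ is given by (3.4).*

*Proof.* Under either law, $f$ is a quadratic polynomial in a standard Gaussian vector. Suppose that its quadratic part has largest eigenvalue $\lambda>0$. Then $Ee^{sf}<\infty$ for $0<s<1/(2\lambda)$, which gives the upper tail bound with exponent $1/(2\lambda)$.

For the lower bound, work in an eigenbasis. Require the leading coordinate to exceed $((1+\varepsilon)r/\lambda)^{1/2}$, and the others to lie in $[-1,1]$. For large $r$ this forces $f>r$, and it has probability $\exp(-(1+\varepsilon)r/(2\lambda)+o(r))$. The exponent is therefore $1/(2\lambda)$, which is continuous in the coefficients.

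Write $U=\mathbf x_t'\Delta/\sigma=\theta+R^{1/2}G_1$ and $G_2=\epsilon_t/\sigma$, with $G_1,G_2$ independent standard normal. Then

$$\ln L=UG_2-U^2/2\ \text{ under }\mu_0,\qquad \ln L=UG_2+U^2/2\ \text{ under }\mu_1. \tag{A.7}$$

The largest eigenvalues are $(\sqrt{R^2+4R}-R)/4$ and $(\sqrt{R^2+4R}+R)/4$ respectively. They give the exponents $\gamma$ and $\gamma-1$. ∎

## B. Proofs

*Proof of Theorem 1.* The dates $\kappa\le D^2\chi^2$ contribute at most $1+D^2\chi^2$. For all other dates, (A.2) and Lemma A.2(i) give

$$p_\kappa(D)^2\le e^2(1+2D\chi^2)(q_\kappa-q_{\kappa+D}). \tag{B.1}$$

Since $\sum_\kappa(q_\kappa-q_{\kappa+D})\le D$, the total is at most $(1+2e^2)(D+D^2\chi^2)$, and $1+2e^2<16$. ∎

*Proof of Theorem 2.* (i) We may assume $x\le1$. Apply Theorem 1 with the law $\nu$ of Lemma A.3 in place of $\mu_1$. By the Cauchy–Schwarz inequality,

$$\frac1T\sum_{\kappa<T}p_\kappa(D)\le x+4(x+x^2)^{1/2}\le7x^{1/2}.$$

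(ii) Under the null, $Z_{2T}(\varphi_{M_T})$ has variance at most $2$, and Kolmogorov's inequality gives the size bound. Under $P_\kappa$, the variable $Z_{\kappa+D}(\varphi_{M_T})$ has mean $x$. By Lemma A.3, its variance is at most $\kappa/T+D/T+x\le2+x$. Chebyshev's inequality gives the claim.

(iii) As $T\to\infty$, we have $M=M_T\to\infty$ and $M^2/T=\mu_0(\min\{L-1,M\}^2)\to\chi^2$. In (A.6),

$$t\le M^{-1}\mu_0\big((L-1)^2I(L-1>M)\big)=o(1/M)=o(M/T).$$

Hence $K=(1+o(1))\chi T^{-1/2}$. ∎

*Proof of Theorem 3.* Under $\mu_0$, we have $L=\exp(UG_2-U^2/2)$ with $U\sim N(\theta,R)$, as in (A.7). Thus $\mu_0(L^2)=E\exp(U^2)$. This is finite exactly when $R<1/2$, and the Gaussian integral gives (3.3). The first claim now follows from Theorem 2(iii).

If $R\ge1/2$, then $1<\gamma\le2$, and Lemma A.4 gives $\mu_0(L-1>u)=u^{-\gamma+o(1)}$. Integrating this tail yields, as $M\to\infty$,

$$\mu_0(\varphi_M^2)=M^{-\gamma+o(1)},\qquad\mu_0((L-1-M)_+)=M^{1-\gamma+o(1)}.$$

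Therefore $M_T=T^{1/\gamma+o(1)}$, and both terms in (A.6) equal $T^{1/\gamma-1+o(1)}$. ∎

*Proof of Theorem 4.* We may assume $\delta<1$. Write $Z_k=Z_k(L)$, $b=b(\kappa)$, $D=D_\kappa$ and $\zeta=Z_\kappa/(\chi\kappa^{1/2})$. Stochastic orders refer to $P_\kappa$ as $\kappa\to\infty$, and $\zeta$ is asymptotically standard normal.

After the break, $Y_i$ has mean $\chi^2$ and a finite moment of order $1+\delta$. By the Marcinkiewicz–Zygmund strong law,

$$\max_{j\le D}|Z_{\kappa+j}-Z_\kappa-j\chi^2|=O_P(D^{1/(1+\delta)}). \tag{B.2}$$

(i) We first bound $\Lambda_k$ uniformly over $k=\kappa+j$ with $1\le j<D$. Put $s=j/k$ and $h=j\chi/\kappa^{1/2}$. By the law of large numbers, there are $c$ and $\vartheta$ for which the condition of Lemma A.2(ii) holds for all these $k$, with probability tending to one.

We have $\ln(1+v)\le v$ for all $v>-1$, and $\ln(1+v)\le v-v^2/2+|v|^3$ for $|v|\le1/2$. Use the second inequality when $i\le\kappa$ and $|Y_i|\le\kappa^{1/4}$, and the first otherwise. Since $s\kappa^{1/4}\le\kappa^{-1/5}$ for large $\kappa$,

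$$\sum_{i\le k}\ln(1+sY_i)\le sZ_k-\frac{s^2}2(1-2\kappa^{-1/5})\sum_{i\le\kappa}Y_i^2I(|Y_i|\le\kappa^{1/4}).$$

The last sum has mean $\kappa\chi^2(1+O(\kappa^{-\delta/4}))$ and variance at most $\kappa^{3/2}\chi^2$. As $h=O(b)$ and $D=\kappa^{1/2+o(1)}$, the subtracted term equals $h^2/2+o_P(1)$. Also $D^{1+1/(1+\delta)}/\kappa\to0$, so (B.2) gives $sZ_k=h\zeta+h^2+o_P(1)$. Both errors are uniform in $j$. Hence, with probability tending to one,

$$\ln\Lambda_{\kappa+j}\le c_1+h\zeta+h^2/2\qquad\text{for all }0\le j<D. \tag{B.3}$$

Fix $\varepsilon>0$, and suppose that $\zeta\le-x-\varepsilon$. By convexity on $0\le h\le b+x$, the right side of (B.3) is at most

$$c_1+\max\big\{0,\ (b+x)(b-x-2\varepsilon)/2\big\}=b^2/2-\varepsilon b+O(1).$$

Set $B_\kappa=\exp(b^2/2-\varepsilon b/2)=e^{-\varepsilon b/2}\ln\kappa$. Then (A.3) yields

$$p_\kappa(D_\kappa)\le\Phi(x+\varepsilon)+o(1)+r_\kappa,\qquad r_\kappa^2=(1+\chi^2)B_\kappa D_\kappa(q_\kappa-q_{\kappa+D_\kappa}). \tag{B.4}$$

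The $o(1)$ term does not depend on the rule, because $\Lambda_k$ does not.

Choose $\kappa_0$ beyond which $B_\kappa$ and $D_\kappa$ are nondecreasing and $D_\kappa\le\kappa$. A decrement $q_{k-1}-q_k$ enters $r_\kappa^2$ only if $\kappa<k\le\kappa+D_\kappa$. This holds for at most $D_k$ dates $\kappa\ge\kappa_0$, all of them at least $k/2$. The decrements are nonnegative and sum to at most one, so

$$\sum_{\kappa=\kappa_0}^T\frac{r_\kappa^2}\kappa\le2(1+\chi^2)\max_{\kappa_0\le k\le2T}\frac{B_kD_k^2}k=o(\ln T).$$

Here we used $B_kD_k^2/k=O(b(k)^2e^{-\varepsilon b(k)/2}\ln k)=o(\ln k)$. By the Cauchy–Schwarz inequality, $\sum_{\kappa=\kappa_0}^Tr_\kappa/\kappa=o(\ln T)$, uniformly over rules. Averaging (B.4) and letting $\varepsilon\downarrow0$ proves (3.5).

(ii) Under the null, the strong approximation for i.i.d. variables with $2+\delta$ moments (Major, 1976) gives $Z_k=\chi W(k)+o(k^{1/(2+\delta)})$ almost surely, for a standard Wiener process $W$ on a suitable space.

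Kolmogorov's integral test states that $W(t)<t^{1/2}g(t)$ for all large $t$ if $g$ is eventually increasing and $\int^\infty t^{-1}g(t)e^{-g(t)^2/2}dt<\infty$. The function $g=b+b^{-1/2}/2$ qualifies, because $g^2\ge b^2+b^{1/2}$. Thus $Z_k$ exceeds the boundary of $\tau_m$ only finitely often, and $P_\infty(\tau_m<\infty)\to0$.

Under $P_\kappa$, (B.2) gives $Z_{\kappa+D}=\chi\kappa^{1/2}(\zeta+b+x+o_P(1))$. The boundary at $\kappa+D$ is $\chi\kappa^{1/2}(b+o(1))$. It is therefore exceeded with probability tending to $\Phi(x)$. For $\kappa\ge a_m$, subtracting $P_\infty(\tau_m<\infty)$ gives the claim. ∎

*Proof of Theorem 5.* We apply Lemma A.1 to $\xi_k=\epsilon_{m+k}+\Delta I(k>\kappa)$, for which $\chi^2=e^{\Delta^2/\sigma^2}-1\le c\Delta^2/\sigma^2$. Enlarge $S_0$ to contain the initial values and the whole path of $\mathbf z_t$, and take

$$S_k=\Big(S_0,\ \sum_{i=1}^ky_{m+i},\ y_{m+k},\dots,y_{m+k-\ell+1}\Big).$$

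This statistic is updated recursively, and it determines $Q(m;k)$. Hence (A.1) holds.

Let $\kappa\ge2\ell$ and $\kappa\le k<\kappa+D$. The break adds a deterministic amount $w_i$ to $y_{m+i}$, with $w_i=0$ for $i\le\kappa$. By Assumption 3, $|w_i|\le c|\Delta|$.

Form $\widetilde w$ from $(w_1,\dots,w_k)$ by keeping the last $\ell$ entries and replacing each of the others by their average. Adding $\widetilde w$ or $w$ to the path produces the same $S_k$, and

$$\|\widetilde w\|^2\le c\Delta^2(1+D^2/\kappa).$$

The shift $\widetilde w$ is produced by adding $h_i=\widetilde w_i-\sum_l\rho_l\widetilde w_{i-l}$ to the null innovations, where $\widetilde w_i=0$ for $i\le0$. Thus $\Lambda_k$ is the conditional expectation, given $S_k$, of the likelihood ratio of this Gaussian shift. By Jensen's inequality,

$$E_\infty\Lambda_k^2\le\exp(\|h\|^2/\sigma^2)\le\exp\big(c(\Delta^2/\sigma^2)(1+D^2/\kappa)\big).$$

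This is bounded for $\kappa\ge\max\{2\ell,D^2\Delta^2/\sigma^2\}$. Sum (A.2) over these dates, and bound each of the remaining terms by one. ∎

*Proof of Theorem 6.* Let $v_j$ be the variance of $\phi_j$ under $\mu_0$. We use two inequalities for i.i.d. variables in $[0,1]$ with variance $v$. For $A>0$, each of the following bounds fails with probability at most $e^{-A}$:

- the first $n$ centred partial sums are all at most $(2nvA)^{1/2}+A$ (Bernstein's maximal inequality);
- the unbiased variance $\widehat v$ of $m$ observations satisfies $v^{1/2}\le\widehat v^{1/2}+(2A/(m-1))^{1/2}$ (Maurer and Pontil, 2009, Theorem 10).

Hence, outside an event of probability $\alpha_j/2$,

$$v_j^{1/2}\le\bar\sigma_j\qquad\text{and}\qquad\mu_0(\phi_j)-\bar\phi_j\le(2v_jA_j/m)^{1/2}+A_j/m.$$

Under the null, outside a further event of probability $\sum_{s\ge3}\alpha_j/(4s\ln^2s)\le\alpha_j/2$,

$$Z_k(\phi_j)\le(2n_{s(k)}v_jA_{j,k})^{1/2}+A_{j,k}\qquad\text{for all }k.$$

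Together these bounds imply $Q_j(m;k)\le g_j(m;k)$ for all $k$. Since $\sum_j\alpha_j=\alpha$, the size bound follows.

(i) Consider the ratio

$$\frac{\mu_1(\phi)-\mu_0(\phi)}{\operatorname{Var}_{\mu_0}(\phi)^{1/2}}.$$

For $\phi=\min\{L,M\}/M$, it tends to $\chi$ as $M\to\infty$. By the theorems of Lusin and Weierstrass, the functions $\phi_{(i,0)}$ are dense in $L^2(\mu_0+\mu_1)$ among $[0,1]$-valued functions. We can therefore fix $j$ with $v_j>0$ and

$$K_j:=\mu_1(\phi_j)-\mu_0(\phi_j)>\chi v_j^{1/2}/(1+\varepsilon).$$

Let $D=\lfloor(1+\varepsilon)\kappa^{1/2}b(\kappa)/\chi\rfloor$. We have $n_{s(k)}/k\to1$ and $A_{j,k}/\ln\ln k\to1$, and $\bar\sigma_j^2\to v_j$ in probability. Since $\kappa=O(m)$,

$$g_j(m;\kappa+D)=(1+o_P(1))(v_j\kappa)^{1/2}b(\kappa),\qquad Q_j(m;\kappa+D)=DK_j+O_P(\kappa^{1/2}).$$

The second quantity exceeds the first with probability tending to one.

(ii) We may assume $\varepsilon<1/2$, so that $D=\lfloor\kappa^{\omega+\varepsilon}\rfloor\le\kappa$. By Lemma A.4, there is a rational quadratic polynomial $f_i$ whose tail exponents satisfy $\gamma_1/\gamma_0<\omega+\varepsilon/2$. Take $r=\lceil\gamma_0^{-1}\ln\kappa\rceil$ and $j=(i,r)$. Then

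$$v_j\le\mu_0(\phi_j)\le\kappa^{-1+o(1)},\qquad A_{j,\kappa+D}=O(\ln\ln\kappa).$$

By Markov's inequality and $\kappa=O(m)$, we have $\bar\sigma_j=O_P(\kappa^{-1/2+\varepsilon/8})$. It follows that both $g_j(m;\kappa+D)$ and $(\kappa+D)\bar\phi_j$ are $O_P(\kappa^{\varepsilon/4})$.

On the other hand, $\sum_{t\le\kappa+D}\phi_j(\xi_t)$ is at least the number of post-break observations with $f_i>r+1$. This number is binomial, with mean at least $\kappa^{\varepsilon/2+o(1)}$. It exceeds $\kappa^{\varepsilon/3}$ with probability tending to one, and the claim follows. ∎

*Proof of Theorem 7.* (i) Suppose first that $\chi<\infty$. Put $N=D+D^2\chi^2$ and $\ell=\max\{D,\lceil D^2\chi^2\rceil\}\le N$. We separate alarms according to whether a vote is cast in $(\kappa,\kappa+D]$.

Let $\tau^{(\kappa)}$ be the alarm time obtained by suppressing all votes after $\kappa$. If no vote is cast in $(\kappa,\kappa+D]$, then $\tau$ lies in this interval only if $\tau^{(\kappa)}$ does. Now $\tau^{(\kappa)}$ is a function of $(S_0,V_\kappa)$, and the function does not depend on $\kappa$. Hence

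$$t_\kappa:=P_\kappa(\kappa<\tau^{(\kappa)}\le\kappa+D)=P_\infty(\kappa<\tau^{(\kappa)}\le\kappa+D).$$

Along each path, $V_\kappa$ takes at most $J+1$ values, and so does $\tau^{(\kappa)}$. Each value lies in $(\kappa,\kappa+D]$ for at most $D$ dates. Therefore

$$\sum_\kappa t_\kappa\le(J+1)D\le2JN. \tag{B.5}$$

For $i\ge0$, let $\sigma_i=\min\{\tau_j:\tau_j>i\ell\}$ and $\pi_i=P_\infty(\sigma_i\le(i+3)\ell)$. Each vote lies in at most three of the intervals $(i\ell,(i+3)\ell]$, so $\sum_i\pi_i\le3J$.

Absorb $\xi_1,\dots,\xi_{i\ell}$ into $S_0$. Then $\sigma_i-i\ell$ is order-blind for the subsequent observations, being a veto among the voters who have not yet voted. For $(i+1)\ell\le\kappa<(i+2)\ell$, put $r_\kappa=P_\kappa(\kappa<\sigma_i\le\kappa+D)$. The shifted break date is at least $\ell\ge D^2\chi^2$, so (B.1) applies to the shifted rule. With $q$ denoting its sequence from Lemma A.1,

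$$\sum_{(i+1)\ell\le\kappa<(i+2)\ell}r_\kappa^2\le e^2(1+2D\chi^2)D(1-q_{3\ell})\le4e^2N\pi_i. \tag{B.6}$$

A vote in $(\kappa,\kappa+D]$ forces either $\sigma_i\le\kappa$ or $\kappa<\sigma_i\le\kappa+D$. Thus $p_\kappa(D)\le\pi_i+r_\kappa+t_\kappa$, whence $p_\kappa(D)^2\le3(\pi_i+r_\kappa^2+t_\kappa)$. Bounding the first $\ell$ terms by one, and using (B.5) and (B.6),

$$\sum_\kappa p_\kappa(D)^2\le\ell+3\big(3J\ell+12e^2JN+2JN\big)\le300JN.$$

For the second bound, apply Lemma A.3 with $T/J$ in place of $T$, and the first bound with $\nu$ in place of $\mu_1$. With $x=D/D^*_{T/J}$, the average of the $p_\kappa(D)$ is at most $x+(300(x+x^2))^{1/2}$. This is at most $26x^{1/2}$ when $x\le1$, and the claim is trivial otherwise.

(ii) In the first case of (4.1), take $\varphi=I(L>1)$. In the second, take $\varphi=\varphi_{M_{T/J}}$. Let $v$ be the null variance of $\varphi$, and put

$$Z_k=Z_k(\varphi),\qquad K=\mu_1(\varphi)-\mu_0(\varphi),\qquad h=DK/5,\qquad \ell=\big\lceil T/\lfloor J/6\rfloor\big\rceil.$$

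In both cases, the variances of $\varphi$ under $\mu_0$ and $\mu_1$ are $O(K)$, and

$$h/\ln T\to\infty,\qquad \ell v=o(h^2). \tag{B.7}$$

Indeed, $K$ and $v$ are positive constants in the first case. In the second, $v\le J/T$ and Lemma A.3 applies.

Call $[nh,(n+1)h)$ the $n$-th cell. For $0\le i<\lfloor J/6\rfloor$ and each residue $r$ modulo $6$, voter $(i,r)$ votes at the first $k>i\ell$ for which $Z_k$ lies in a cell congruent to $r$. Any remaining voters stay silent. All these voters are order-blind. The committee stops at the first $k\le2T$ by which two voters $(i,r)$ and $(i,r+2)$ have voted at times at most $D$ apart.

An alarm requires $Z$ to move by at least $h$ within $D$ periods. Its increments are bounded by $2$, and $Dv=O(h)$. By Bernstein's maximal inequality and (B.7),

$$P_\infty(\tau<\infty)\le4Te^{-ch}\to0.$$

Now let $\kappa<T$ and $i=\lfloor\kappa/\ell\rfloor$. By (B.7) and the inequalities of Kolmogorov and Chebyshev, the event

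$$\max_{i\ell\le k\le\kappa}|Z_k-Z_\kappa|<h,\qquad Z_{\kappa+D}-Z_\kappa\ge4h$$

has $P_\kappa$-probability tending to one, uniformly in $\kappa$.

On this event, let $Z_\kappa$ lie in cell $n$. Between $i\ell$ and $\kappa$, the process visits only cells $n-1$, $n$ and $n+1$. Hence voters $(i,n+2)$ and $(i,n+4)$ have not voted by time $\kappa$. Once $h>2$, the process cannot jump over a cell, so it visits cells $n+2$ and $n+4$ during $(\kappa,\kappa+D]$. Both voters then vote, and $\tau\le\kappa+D$. Since $P_\kappa(\tau\le\kappa)\le P_\infty(\tau<\infty)\to0$, the proof is complete. ∎
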